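# Maximum Likelihood without Sieves in Smooth Copula Models: Efficiency and Berry–Esseen Bounds for Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fan and Tsyrennikov (2006) proved that sieve maximum likelihood is efficient in semiparametric copula models with smooth marginal densities, under high-level conditions on the estimator. We study the global maximizer of the likelihood over all margins supported on the data, which needs no sieve, penalty or trimming. We assume that the copula parameter is regularly identified in a compact set, that the log copula density has polynomially bounded derivatives on the logit scale, and that its gradient has bounded conditional fourth moments. The two conditions on the density hold for Gaussian, Student, Clayton, Gumbel and Frank copulas. The margins may be continuous, discrete, mixed or singular.

We show that the plug-in estimators of Hadamard differentiable functionals, and of linear functionals with slightly more than two moments, are efficient. For linear functionals we give finite-sample remainder and Berry–Esseen bounds whose constants depend on the margins only through the strength of identification. When the least favorable direction is bounded, these bounds are of order $n^{-1}$ and $n^{-1/2}$ up to logarithms. They also cover marginal tail probabilities down to a power of $\log n$ divided by $n$.

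KEY WORDS: Copula; Nonparametric maximum likelihood; Semiparametric efficiency; Berry–Esseen bound; Ties

## 1 Introduction

Let $Z_i=(X_{1i},\dots,X_{mi})'$, $i=1,\dots,n$, be independent copies of a vector $Z$ with distribution function

$$P(Z\le x)=C(F_1(x_1),\dots,F_m(x_m);\theta_o).\tag{1}$$

Here $m\ge2$, the copula family $\{C(\cdot;\theta):\theta\in\Theta\subset\mathbb R^{d_\theta}\}$ is known, and $\theta_o$ and the margins $F_j$ are unknown. The common two-step procedure estimates the margins by their empirical distribution functions (Genest, Ghoudi and Rivest, 1995). It is generally inefficient (Genest and Werker, 2002).

Chen, Fan and Tsyrennikov (2006), henceforth CFT, estimate all parameters jointly by sieve maximum likelihood. Their Theorem 1 states that plug-in estimators of smooth functionals are asymptotically normal and efficient. It requires marginal densities with Hölder square roots. It also assumes a convergence rate for the estimator, an approximation rate for the Riesz representer, and bounds on the second-order terms of the likelihood (their Assumptions 4–6). Chen, Wu and Yi (2009) and Cheng et al. (2014) extend the sieve approach to Markov and survival models.

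For Gaussian copulas with absolutely continuous margins, Klaassen and Wellner (1997) and Segers, van den Akker and Werker (2014) give efficient rank-based estimators of $\theta_o$. For margins with atoms, Nasri and Rémillard (2023) study identification and prove asymptotic normality of two-step estimators.

This paper concerns the nonparametric maximum likelihood estimator (MLE), in the spirit of Kiefer and Wolfowitz (1956). The estimator itself is not new. Segers, van den Akker and Werker (2008) examine a nonparametric likelihood for a known copula by simulation. Li, Prentice and Lin (2008) establish efficiency of a semiparametric MLE in a bivariate Gaussian survival model. Hothorn (2024) uses exactly our likelihood for Gaussian copulas and demonstrates efficiency numerically. We know of no published efficiency proof for general copulas, and no published finite-sample bound for this estimator.

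Under Assumptions 1–3 below, which concern smoothness of the copula and identification of $\theta_o$, we improve on CFT's theorem in three ways.

1. **No conditions on the estimator and no smoothness of the margins.** The result holds for every global maximizer, with or without ties. The assumptions can be checked directly, and we check them for the standard tail-dependent families.
2. **Finite-sample bounds, uniform in the margins.** Linear functionals with more than two moments have a polynomial Berry–Esseen rate. The rate is $n^{-1/2}$ up to logarithms when the representer is bounded. In particular this holds for $\theta_o$ and $F_j(x)$ if the moment condition in CFT's Assumption 3′(1) is added.
3. **Functionals that change with $n$.** The estimator of a tail probability is asymptotically normal, with variance equal to the information bound, once the expected number of observations in the tail exceeds a suitable power of $\log n$.

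There are two costs. We use more derivatives of the copula than CFT do. We also do not cover functionals of the marginal densities, such as entropies, which are undefined in our larger model.

The main step of the proof compares the sample with the model distribution that has parameter $\theta_o$ and the *empirical* margins. These two measures have the same margins, so the rough part of the log-likelihood ratio cancels exactly. It follows that the MLE lies within $n^{-1/2}$ of the empirical margins in Hellinger distance, up to logarithms, although it may have about $mn$ free parameters. We then expand the likelihood equation in the least favorable direction, a classical method (van der Vaart, 1998, Chapter 25). Our treatment of the score operator follows Bickel et al. (1993, Section 4.7) and Segers et al. (2014). The $L^p$ bound on its inverse uses the perturbation argument of Meyers (1963).

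Section 2 defines the estimator. Section 3 states the main theorem and applies it to the copula parameter and the margins. Section 4 treats equal margins, and Section 5 gives examples. Appendix A contains the proofs, and Appendix B verifies the assumptions for the examples.

## 2 The Nonparametric ML Estimator

### 2.1 A Representation for Arbitrary Margins

Write $\alpha=(\theta,G_1,\dots,G_m)$ for a parameter and $P_\alpha$ for the corresponding law (1). The true parameter is $\alpha_o$, and $P=P_{\alpha_o}$. The empirical measure is $P_n$, with margins $F_{nj}$. We identify distribution functions with measures and write $Gf=\int f\,dG$.

For $x\in\mathbb R$ and $w\in(0,1)$ put

$$k_{x,w}(t)=1\{t<x\}+w1\{t=x\},\qquad\text{so that}\qquad Gk_{x,w}=G(x-)+wG\{x\}.$$

If $X\sim G$ and $W$ is an independent uniform variable, then $Gk_{X,W}$ is uniform and $X=G^{-1}(Gk_{X,W})$ almost surely (Rüschendorf, 2009).

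Let $c$ be the copula density. Give $(Z,W)$ the density

$$c(G_1k_{x_1,w_1},\dots,G_mk_{x_m,w_m};\theta)\quad\text{with respect to}\quad\prod_j dG_j(x_j)\,dw_j.\tag{2}$$

Then $Z\sim P_\alpha$, and the vector $(G_jk_{X_j,W_j})_j$ has density $c(\cdot;\theta)$. The auxiliary variable $W$ is used only in the analysis. At the true parameter we write

$$k_j=k_{X_j,W_j},\qquad U_j=F_jk_j,\qquad Y_j=\operatorname{logit}U_j.$$

### 2.2 The Estimator

The point probability $P_\alpha\{x\}$ is the integral of $c(\cdot;\theta)$ over $\prod_j(G_j(x_j-),G_j(x_j)]$. Let $\mathcal A_n$ be the set of $\alpha$ with $\theta\in\Theta$ and each $G_j$ supported on $\{X_{j1},\dots,X_{jn}\}$. The MLE is any measurable choice of

$$\hat\alpha=(\hat\theta,\hat F_1,\dots,\hat F_m)\in\arg\max_{\alpha\in\mathcal A_n}\prod_{i=1}^nP_\alpha\{Z_i\}.\tag{3}$$

Under Assumption 1 below, the criterion is continuous on a compact set, so a maximizer exists.

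## 3 Normal Approximation and Efficiency for Smooth Functionals

### 3.1 Finite-Sample Expansion and Efficiency of $\rho(\hat\alpha)$

Let $q(u)=u(1-u)$ and $l=\log c$. Let $\lambda(\theta,y)$ be $l$ expressed in the coordinates $y_j=\operatorname{logit}u_j$, and put $\lambda_j=\partial\lambda/\partial y_j=q(u_j)\,\partial l/\partial u_j$. Vectors carry the maximum norm. Fix $K\ge1$.

**Assumption 1.** $\Theta$ is compact and convex and contains the ball of radius $1/K$ around $\theta_o$. The function $\lambda$ and its derivatives in $(\theta,y)$ up to order $2m+1$ are continuous and bounded in absolute value by $K(1+|y|)^K$ on $\Theta\times\mathbb R^m$.

**Assumption 2.** $E[\lambda_j(\theta_o,Y)^4\mid Y_j]\le K$ almost surely, for every $j$.

**Assumption 3.** For all $\theta\in\Theta$, with $F(x)=(F_j(x_j))_j$,

$$\sup_x|C(F(x);\theta)-C(F(x);\theta_o)|\ge|\theta-\theta_o|/K.$$

The symbol $\lesssim$ denotes inequality up to a constant depending only on $(m,d_\theta,K)$.

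Let $\mathbf V$ be the space of directions $v=(a,h_1,\dots,h_m)$ with $a\in\mathbb R^{d_\theta}$, $h_j\in L^2(F_j)$ and $F_jh_j=0$. Put

$$\|v\|_p^p=\sum_k|a_k|^p+\sum_jF_j|h_j|^p,$$

with the usual meaning for $p=\infty$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_2$. With derivatives evaluated at $(\theta_o,U)$, define

$$H_j=F_j(h_jk_j),\qquad s_v=a'\frac{\partial l}{\partial\theta}+\sum_j\frac{\partial l}{\partial u_j}H_j,\qquad Av=\sum_jh_j(X_j)+E[s_v\mid Z].$$

For bounded $v$, the function $Av$ is the score of the path $(\theta_o+ta,\ (1+th_j)F_j)$. Lemma A.1 shows that $\|Av\|_2\asymp\|v\|_2$, so $\mathcal I=A^*A$ is invertible on $\mathbf V$.

Each $\gamma=(b,g_1,\dots,g_m)\in\mathbf V$ defines a linear functional

$$\rho_\gamma(\alpha)=b'\theta+\sum_jG_jg_j.$$

Centering the $g_j$ only changes this functional by a constant. Its Riesz representer (the least favorable direction), efficient influence function and information bound are

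$$v^*=\mathcal I^{-1}\gamma,\qquad\psi=Av^*,\qquad\sigma^2=P\psi^2=\sup_{v\ne0}\frac{\langle\gamma,v\rangle^2}{\|Av\|_2^2}.$$

Put $\operatorname{Rem}_n(\gamma)=\rho_\gamma(\hat\alpha)-\rho_\gamma(\alpha_o)-P_n\psi$. Let $\mathcal K_n(\gamma)$ be the Kolmogorov distance between the law of $\sqrt n\{\rho_\gamma(\hat\alpha)-\rho_\gamma(\alpha_o)\}/\sigma$ and $\mathcal N(0,1)$.

**Theorem 1.** Suppose Assumptions 1–3 hold. There are constants $C_0$, $\kappa$ and $p_0\in(2,3]$, depending only on $(m,d_\theta,K)$, such that the following hold with $L_n=C_0(\log n)^\kappa$, for all $n\ge3$ and all nonzero $\gamma\in\mathbf V$.

(i) For $2\le p\le\infty$ and $t>1$,

$$\Pr\left\{|\operatorname{Rem}_n(\gamma)|>t\,L_n\,n^{-1+1/p}\|v^*\|_p\right\}\le t^{-p}+C_0n^{-2}.$$

(ii) For $2\le p\le\infty$,

$$\mathcal K_n(\gamma)\le L_n\left(n^{1/p-1/2}\frac{\|v^*\|_p}{\|\gamma\|_2}\right)^{p/(p+1)}.$$

(iii) We have $\|v^*\|_p\le C_0\|\gamma\|_p$ for $2\le p\le p_0$. This holds for all $2\le p\le\infty$ if, in addition,

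$$E[(\partial l/\partial u_j)^2]\le K,\qquad j=1,\dots,m.\tag{4}$$

(iv) If $\alpha_o$ and $\gamma$ are fixed and $F_j[g_j^2\log^{2\kappa}(2+|g_j|)]<\infty$ for every $j$, then $\sqrt n\{\rho_\gamma(\hat\alpha)-\rho_\gamma(\alpha_o)\}\Rightarrow\mathcal N(0,\sigma^2)$, and $\rho_\gamma(\hat\alpha)$ is regular and semiparametrically efficient.

When $p=\infty$, read $t^{-p}=0$ and $p/(p+1)=1$.

**Discussion of assumptions.** Assumption 1 allows the copula density to vanish or diverge at the boundary. Assumption 2 is CFT's Assumption 3′(5) with a fourth moment in place of a second. Condition (4) is part of their Assumption 3′(1). It fails for the Gaussian copula away from independence, and we use it only to sharpen rates.

Only Assumption 3 involves the margins. Given Assumption 1 and a fixed $\alpha_o$, it holds for some $K$ exactly when $\theta_o$ is identified, with nonsingular Fisher information, in the model with *known* margins. This follows from compactness, because the derivative of $C(F(x);\theta)$ in direction $a$ is $E[1\{Z\le x\}A(a,0)]$, uniformly in $x$.

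**Remark 1.** For $p=\infty$, the order $n^{-1/2}$ in (ii) cannot be improved. Take Bernoulli margins and $c=1+\theta(1-2u_1)(1-2u_2)$ with $|\theta|\le1/2$. This model is saturated near an interior $\alpha_o$. Hence $\hat F_1(0)$ equals a binomial proportion outside an event of exponentially small probability.

**Remark 2.** The logarithmic moment in (iv) can be dropped if the plug-in rule is modified. For every fixed $\gamma\in\mathbf V$, the estimator

$$b'\hat\theta+\sum_j\left[F_{nj}g_j+(\hat F_j-F_{nj})(g_j1\{|g_j|\le\log n\})\right]$$

is efficient. This is proved together with (iv).

### 3.2 The Estimator of $\theta_o$

Let $\mathcal I_*$ be the efficient information for $\theta_o$, so that $\sigma^2=b'\mathcal I_*^{-1}b$ when $\gamma=(b,0)$. Put $\delta_0=1/2-1/p_0>0$.

**Proposition 1.** Under Assumptions 1–3, $\hat\theta$ is efficient, $\sqrt n(\hat\theta-\theta_o)\Rightarrow\mathcal N(0,\mathcal I_*^{-1})$, and

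$$\sup_{b\ne0}\mathcal K_n((b,0))\lesssim L_nn^{-2\delta_0/3}.$$

The right side can be replaced by $L_nn^{-1/2}$ if (4) holds. It can be replaced by $L_nn^{-1/2}\log n$ if the margins are continuous and the copula is Gaussian, with correlation matrix an injective affine function of $\theta$.

### 3.3 The Estimator of $F_j$

Let $\gamma_{j,x}$ have $j$th function $1_{(-\infty,x]}-F_j(x)$ and all other entries zero. Let $\sigma_{j,x}^2$ be its information bound, and put $q_{j,x}=q(F_j(x))$.

**Proposition 2.** Suppose Assumptions 1–3 hold.

(i) Whenever $q_{j,x}>0$,

$$q_{j,x}\lesssim\sigma^2_{j,x}\le q_{j,x},\qquad\mathcal K_n(\gamma_{j,x})\lesssim L_n(nq_{j,x})^{-2\delta_0/3}.$$

Under (4), the exponent $2\delta_0/3$ can be replaced by $1/2$.

(ii) For fixed $\alpha_o$, the process $\sqrt n(\hat\alpha-\alpha_o)$ converges weakly in $\mathbb R^{d_\theta}\times\ell^\infty(\mathbb R)^m$ to a tight Gaussian limit, and $\hat\alpha$ is efficient. Consequently $\rho(\hat\alpha)$ is asymptotically normal and efficient for every real functional $\rho$ that is Hadamard differentiable at $\alpha_o$ in this space.

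Part (i) applies to moving thresholds $x_n$. The normal approximation is valid as soon as $nq_{j,x_n}$ exceeds a sufficiently large power of $\log n$.

## 4 The MLE with Equality Restrictions on the Margins

Suppose the coordinates are partitioned into known classes, with equal margins in each class. In (3), use one distribution per class, supported on the pooled observations of that class. Restrict $\mathbf V$ to directions whose functions agree within classes, and define $\mathcal I$, $v^*$, $\psi$ and $\sigma^2$ on this subspace.

**Proposition 3.** Under Assumptions 1–3, Theorem 1 holds for the restricted estimator, with efficiency understood in the restricted model.

## 5 Examples

**Proposition 4.** In any fixed dimension, the derivative bounds of Assumption 1 and the bound of Assumption 2 hold on compact convex parameter sets for:

- Gaussian copulas, parametrized by nonsingular correlation matrices;
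- Student copulas, parametrized by nonsingular correlation matrices and degrees of freedom $\nu>0$;
- Clayton copulas with $\theta>0$ and Gumbel copulas with $\theta>1$;
- copulas whose density is smooth and positive on $\Theta\times[0,1]^m$, such as Frank copulas with $\theta>0$, which also satisfy (4);
- finite mixtures of these with positive weights.

Assumption 3 must be checked separately, and it can hold uniformly over large classes of margins. Consider the Gaussian family, and suppose that no margin has an atom larger than $1-\epsilon$. Each $F_j$ then takes a value in $[\epsilon/2,1-\epsilon/2]$. At such values, the derivative of a bivariate Gaussian copula in its correlation is bounded below. So Assumption 3 holds with a constant depending only on $\Theta$ and $\epsilon$.

## Appendix A. Mathematical Proofs

The letter $L$ denotes a quantity $C'(\log n)^{\kappa'}$, with constants depending only on $(m,d_\theta,K)$. It may change from line to line, whereas $L_1,L_2,\dots$ are fixed once chosen. We may assume $n$ large, since small $n$ are covered by increasing $C_0$. "With high probability" (w.h.p.) means outside an event of probability $\lesssim n^{-2}$.

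Put $r=\lceil2\log n\rceil$. By Markov's inequality, any random variable $\xi$ satisfies $|\xi|\le e\|\xi\|_r$ w.h.p. For at most $n$ i.i.d. centered variables, Rosenthal's inequality with the constant of Johnson, Schechtman and Zinn (1985) gives

$$\Big\|\sum_i\xi_i\Big\|_r\lesssim r\left(\sqrt n\,\|\xi_1\|_2+\|\xi_1\|_r\right).\tag{A.1}$$

In particular,

$$\|f\|_2\le Ln^{-1/2},\quad\|f\|_r\le L\quad\Longrightarrow\quad|(P_n-P)f|\le L/n\ \text{ w.h.p.}\tag{A.2}$$

This applies whenever $0\le f\le L$ and $Pf\le L/n$.

### A.1 The score operator

Let $l'$ and $l''$ be the differentials of $l$ in $(\theta,u)$ at $(\theta_o,U)$. Put $\xi_v=(a,H_1,\dots,H_m)$, so that $s_v=l'[\xi_v]$.

We use Assumption 1 in the following form. Take a derivative of $l$ of order at most three, and multiply it by $q(u_j)$ for each differentiation in $u_j$. The result is $\lesssim(1+|y|)^K$ in absolute value.

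**Lemma A.1.** (a) Let $\alpha$ have interior $\theta$, and let $v$ be bounded with $G_jh_j=0$. The model is differentiable in $L^1$ and in quadratic mean along $(\theta+ta,(1+th_j)G_j)$. The score is $\sum_jh_j+E_\alpha[s_v\mid Z]$, with $s_v$ computed at $\alpha$.

(b) We have $E[Av\mid X_j]=h_j(X_j)$ and $E[\lambda_j\mid X_j,W_j]=0$. For bounded $v,\tilde v\in\mathbf V$,

$$E[Av\,A\tilde v]=\sum_jF_j(h_j\tilde h_j)-E\Big[l''[\xi_v,\xi_{\tilde v}]+s_{\tilde v}\big(s_v-E[s_v\mid Z]\big)\Big].\tag{A.3}$$

(c) For $1<p\le4$,

$$\|H_j/q(U_j)\|_p+\|s_v\|_p+\|Av\|_p\lesssim\frac p{p-1}\|v\|_p.$$

Moreover, $\|Av\|_2\gtrsim\|v\|_2$.

**Proof.** For $k=k_{x,w}$ and $u=Gk$,

$$k-u=(1-u)k-u(1-k).\tag{A.4}$$

Hence $|H_j|\le2\|h_j\|_\infty q(u_j)$. Along the path, the density of $(Z,W)$ with respect to $\prod_jdG_j\,dw_j$ is

$$f_t=c(u+tH;\theta+ta)\prod_j(1+th_j).$$

For small $t$, the first three derivatives of $\log f_t$ are bounded by a polynomial in $|\operatorname{logit}(u+tH)|$. Under $f_t$, the vector $\operatorname{logit}(u+tH)$ has logistic margins. Therefore $\int|\partial_t^kf_t|$ for $k\le3$, and $\int(\partial_t^2\sqrt{f_t})^2$, are bounded near $t=0$.

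By Taylor's formula, $f_t$ is twice differentiable in $L^1$ and differentiable in quadratic mean, with score $\sum_jh_j+s_v$. Passing to $Z$ replaces the score by its conditional expectation (van der Vaart, 1998, Section 25.5.2). This proves (a).

Since $H_j=\int_0^{U_j}h_j(F_j^{-1}(u))\,du$ and $F_jh_j=0$, Hardy's inequality at both endpoints bounds $H_j/q(U_j)$. Conditioning on $U_j$ and using Assumption 2 gives the other upper bounds in (c).

Differentiating the $j$th margin along the path gives the first identity in (b). It extends to all $v$ by continuity. For smooth compactly supported $\phi$, integration by parts and $\int c\,du_{-j}=1$ give

$$E[\phi(U_j)\,\partial l/\partial u_j]=-\int_0^1\phi'=0.$$

The law of $U$ given $(X_j,W_j)$ depends only on $U_j$, so the second identity follows.

Next, $\int\partial_t^2f_t=0$ gives

$$E\Big(\sum_jh_j+s_v\Big)^2=\sum_jF_jh_j^2-E\,l''[\xi_v,\xi_v].$$

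Subtracting $E\operatorname{Var}(s_v\mid Z)$ and polarizing yields (A.3).

Finally, (b) gives $\|h_j\|_2\le\|Av\|_2$. Assumption 3 and $L^1$ differentiability give $|a|/K\le\|A(a,0)\|_2$. By the upper bound in (c), $\|A(a,0)\|_2\lesssim\|Av\|_2+\sum_j\|h_j\|_2$. These inequalities prove the lower bound. □

**Proof of Theorem 1(iii).** Regard $\mathbf V$ as a subspace of the $L^2$ space of a finite measure, consisting of $d_\theta$ atoms and the $m$ measures $F_j$. Let $\Pi$ be the centering projection, and put $\mathcal R=(I-\|A\|^{-2}\mathcal I)\Pi$.

By Lemma A.1, the $L^2$ norm of $\mathcal R$ is at most $1-c_0$, with $c_0\gtrsim1$. Its $L^4$ norm is $\lesssim1$, because $A$ is bounded on both $L^4$ and $L^{4/3}$. By the Riesz–Thorin theorem, its $L^p$ norm is at most $1-c_0/2$ for $p$ in some interval $[2,p_0]$. The series $\mathcal I^{-1}=\|A\|^{-2}\sum_{k\ge0}\mathcal R^k$ on $\mathbf V$ gives the first claim.

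For the second claim, test $\mathcal Iv^*=\gamma$ against a direction whose only nonzero entry is $h_j$. This gives

$$F_j[(g_j-h_j^*)h_j]=E[\psi\,H_j\,\partial l/\partial u_j].$$

Under (4), the right side is at most $\sigma\sqrt K\,F_j|h_j|$ in absolute value. Hence $\|g_j-h_j^*\|_\infty\lesssim\sigma\lesssim\|\gamma\|_2$. Also $|a^*|\lesssim\|\gamma\|_2$, and the claim follows. □

### A.2 Localization of the global maximizer

A *rectangle* is a product of intervals.

**Lemma A.2.** Let $f$ be a fixed function with $|f|\le1$. With high probability, for all rectangles $B$,

$$|(P_n-P)(f1_B)|\le L\big(\sqrt{P(B)/n}+1/n\big).$$

**Proof.** Since $X_j=F_j^{-1}(U_j)$, it suffices to treat rectangles for $U$. For rectangles with endpoints in $n^{-1}\mathbb Z$, apply Bernstein's inequality and a union bound to $f1_B$ and $1_B$. Any other rectangle differs from one of these by a subset of $2m$ grid slabs. Each slab has $P$-measure $1/n$ and $P_n$-measure at most $L/n$. □

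Let $\Omega_n$ be the event of Lemma A.2 for $f=1$.

**Lemma A.3.** On $\Omega_n$, every maximizer in (3) satisfies

$$|\hat\theta-\theta_o|^2+\sum_j\sum_x\frac{(\hat F_j\{x\}-F_{nj}\{x\})^2}{F_{nj}\{x\}}\le\frac Ln,\qquad\min_iP_{\hat\alpha}\{Z_i\}\ge e^{-L},$$

where the inner sum runs over the observed values.

**Proof.** Let $\mathcal X$ be the product of the sets of observed values. Put $\alpha_n=(\theta_o,F_{n1},\dots,F_{nm})$ and $Q=P_{\alpha_n}$. We identify measures on $\mathcal X$ with their mass functions. Fix any $\alpha\in\mathcal A_n$.

*Step 1: a regular majorant of $P_\alpha$.* Each side of the box defining $Q\{x\}$ has length at least $1/n$. Its middle third lies in $[1/(3n),1-1/(3n)]$. Hence $Q\ge e^{-L_1}$ on $\mathcal X$. Set

$$\zeta=n^{-3}e^{-L_1},\qquad T=\log(2mn^{3m}/\zeta).$$

Let $\varphi_\theta$ be $\zeta$ plus the density of $Y$ under $\theta$. On $\Theta\times[-T-2,T+2]^m$ we have $|\log\varphi|\le L$, and all derivatives up to order $2m+1$ are bounded by $L\varphi$. Fix $\omega=1/L_2\le1/10$ so that $\varphi$ changes there by at most a factor 2 when each coordinate of $(\theta,y)$ moves by at most $4\omega$. Let $\mu$ be the measure with density $\varphi_{\theta_o}$ on this cube.

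In coordinate $j$, order the distinct observed values as $x_{(1)}<x_{(2)}<\cdots$. Put

$$y_0=-T,\qquad y_k=kn^{-3}+\max\{-T,\min\{T,\operatorname{logit}G_j(x_{(k)})\}\}.$$

Thus the logits are first *clipped* and then *padded*. Call $(y_{k-1},y_k]$ the $\alpha$-*cell* of $x_{(k)}$. Let $R^\alpha(x)=\prod_jR_j^\alpha(x_j)$ be the product of the cells, and define

$$P_\alpha^\sharp\{x\}=\int_{R^\alpha(x)}\varphi_\theta,\qquad Q^\sharp=P^\sharp_{\alpha_n}.$$

We claim that

$$P_\alpha\le(1+1/n)P_\alpha^\sharp,\qquad P_\alpha^\sharp(\mathcal X)\le1+1/n,\qquad Q^\sharp\le(1+1/n)Q.\tag{A.5}$$

Clipping loses mass at most $2me^{-T}=\zeta n^{-3m}$, which is at most $\zeta$ times the volume of $R^\alpha(x)$. The box $R^\alpha(x)$ contains a translate of the clipped box by at most $n^{-2}$. Such a translation changes the density of $Y$ by a factor at most $e^{L/n^2}$. This proves the first inequality.

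The second holds because the boxes are disjoint and $\zeta(2T+1)^m\le1/n$. For the third, the clipped $\alpha_n$-cells have length at least $1/n$. Padding is therefore an affine change of variables with Jacobian at most $(1+n^{-2})^m$, which moves points by at most $n^{-2}$. The constant $\zeta$ contributes at most $Ln^{-3}Q\{x\}$.

*Step 2: moving the faces of a box.* Let $\varepsilon^2\ge1/n$. Call $s'$ *$\varepsilon$-close* to $s$ if

$$|s'-s|\le\varepsilon\sqrt{q(s)}+\varepsilon^2,$$

and use the same term for their logits. If also $q(s)\ge16\varepsilon^2$, the logits differ by at most $2\varepsilon/\sqrt{q(s)}$. Clipping and padding move $s$ by at most $2n^{-2}$, so they turn $\varepsilon$-close pairs into $2\varepsilon$-close pairs.

Let $R\subset R^\circ$ and $R'$ be boxes in $[-T-1,T+1]^m$. Suppose that the sides of $R^\circ$ have length at least $\omega$, and that the endpoints of $R'$ are $\varepsilon$-close to those of $R$. We claim that

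$$\mu(R\triangle R')\le L\big(\varepsilon\sqrt{\mu(R^\circ)}+\varepsilon^2\big).\tag{A.6}$$

The symmetric difference is covered by the $2m$ slabs between corresponding endpoints $y=\operatorname{logit}s$ and $y'$. If $q(s)\le(4\varepsilon/\omega)^2$, the whole slab has measure at most $L\varepsilon^2$, because the copula has uniform margins. For every other slab,

$$|y-y'|\le2\varepsilon/\sqrt{q(s)}\le\omega/2.$$

After the slabs of the first kind are removed, the rest of $R\triangle R'$ therefore lies in the $\omega$-enlargement $R^+$ of $R^\circ$. This enlargement is covered by $3^m$ translates of $R^\circ$ by at most $\omega$, so $\mu(R^+)\lesssim\mu(R^\circ)$.

Compare a slab of the second kind with the slab of half-width $\omega$ around $y$, whose measure is $\lesssim q(s)$. The part of the former inside $R^+$ has measure

$$\lesssim\frac{\varepsilon}{\omega\sqrt{q(s)}}\min\{\mu(R^\circ),q(s)\}\le L\varepsilon\sqrt{\mu(R^\circ)}.$$

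This proves (A.6).

*Step 3: blocks and their discrepancy.* Call an observed value *wide* if its $\alpha_n$-cell is longer than $\omega$, and *narrow* otherwise. Each wide value forms a group on its own, and the *side* of this group is its cell. For each integer $i$, the narrow values whose cells start in $[i\omega,(i+1)\omega)$ are consecutive. They form a group with side $[i\omega,(i+2)\omega]$.

A *block* $B\subset\mathcal X$ is a product of groups. There are at most $L$ blocks. Let $R_B$ be the product of the sides, and put $\mu_B=\mu(R_B)$.

On $\Omega_n$, the $F_j$-measure of every half-line is $(L/\sqrt n)$-close to its $F_{nj}$-measure. To see this, apply Lemma A.2 to the half-line and its complement, and use $|q(s)-q(s')|\le|s-s'|$.

Let $B'\subset B$ be a rectangle of the grid, identified with its convex hull. Let $R\subset R_B$ be the union of its $\alpha_n$-boxes, and let $R'$ be its clipped logit box under the true margins. Then

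$$|Q(B')-\mu(R)|+|P(B')-\mu(R')|\lesssim1/n.$$

By (A.6), $|P(B')-Q(B')|\le L(\sqrt{\mu_B/n}+1/n)$. In particular $P(B')\le L(\mu_B+1/n)$. Lemma A.2 now gives

$$|(P_n-Q)(B')|\le L\big(\sqrt{\mu_B/n}+1/n\big).\tag{A.7}$$

*Step 4: variation of the log-likelihood ratio.* Put

$$\mathfrak h^2=\sum_{\mathcal X}\big(\sqrt{P_\alpha}-\sqrt Q\big)^2,\qquad\varepsilon=6\big(\mathfrak h+|\theta-\theta_o|+n^{-1/2}\big).$$

Taking margins does not increase Hellinger distance. By Cauchy–Schwarz, for any set $I$ of observed values,

$$\sum_{x\in I}|G_j\{x\}-F_{nj}\{x\}|\le\mathfrak h\big(2\sqrt{F_{nj}(I)}+\mathfrak h\big).\tag{A.8}$$

In particular, the endpoints of the $\alpha$-cells are $\varepsilon$-close to those of the $\alpha_n$-cells. Define

$$f(x)=\log\frac{P^\sharp_\alpha\{x\}}{Q^\sharp\{x\}}-\sum_{j:\,x_j\text{ narrow}}\log\frac{|R_j^\alpha(x_j)|}{|R_j^{\alpha_n}(x_j)|}.$$

Because $P_n$ and $Q$ have the same margins,

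$$(P_n-Q)\log(P^\sharp_\alpha/Q^\sharp)=(P_n-Q)f.\tag{A.9}$$

We bound the right side by an argument of Koksma–Hlawka type. Let $|f|_B$ be the infimum of $\sum_i|c_i|$ over all representations $f=\sum_ic_i1_{B_i}$ on $B$ by rectangles $B_i\subset B$. This norm is submultiplicative.

Suppose $z_1,\dots,z_k$, with $k\le2m$, are nondecreasing functions of one coordinate each. Suppose $z$ takes values in a box with sides at most $L$, and $\Psi$ is smooth on that box. Then

$$|\Psi(z)|_B\le L\max_{|\beta|\le k}\sup|\partial^\beta\Psi|,\tag{A.10}$$

where $|\beta|$ is the order of the derivative. Indeed, apply the fundamental theorem of calculus once in each variable. This expresses $\Psi(z)$ through integrals of its derivatives against products of indicators $1\{z_i>t_i\}$, and these products are indicators of rectangles.

We claim that

$$|f|_B\le L\min\{1,\varepsilon_B\},\qquad\varepsilon_B=\varepsilon/\sqrt{\mu_B}.\tag{A.11}$$

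Let $J$ be the set of wide coordinates of $B$, and let $R^\alpha_J$ be the product of their $\alpha$-cells. For $z=(z_j^-,z_j^+)_{j\notin J}$, put

$$M_\alpha(z)=\int_{[0,1]^{J^c}}\int_{R_J^\alpha}\varphi_\theta\Big(y_J,\big(z_j^-+w_j(z_j^+-z_j^-)\big)_{j\notin J}\Big)\,dy_J\,dw.$$

Let $z^\alpha(x)$ list the endpoints of the $\alpha$-cells in the narrow coordinates. On $B$,

$$f=\log M_\alpha(z^\alpha)-\log M_{\alpha_n}(z^{\alpha_n}).$$

The function $\log M_\alpha$ and its derivatives up to order $2m+1$ are bounded by $L$. So (A.10) gives $|f|_B\le L$.

It remains to treat $\varepsilon_B\le1/L_3$, with $L_3$ large. In this case $|\theta-\theta_o|\le2\varepsilon_B\le\omega$ and $\mu_B\ge1/n$. None of the bounds below depends on $L_3$.

Consider first a narrow coordinate $j$. On its side, $q$ is within a constant factor of some $q_*\gtrsim\mu_B$. Write $s_k=F_{nj}(x_{(k)})$ and $t_k=G_j(x_{(k)})$ for the endpoints of the cells in this group. By closeness, no clipping occurs, and

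$$|\operatorname{logit}t_k-\operatorname{logit}s_k|\lesssim\varepsilon_B.$$

The increments of the two logit sequences are $(t_k-t_{k-1})a_k$ and $(s_k-s_{k-1})b_k$, where $a_k$ and $b_k$ are averages of $1/q$ over the respective intervals. We have $a_k\lesssim1/q_*$ and $|a_k-b_k|\lesssim\varepsilon_B/q_*$. The group has $F_{nj}$-mass $\lesssim q_*$.

By (A.8), the total variation of $\operatorname{logit}t_k-\operatorname{logit}s_k$ over the group is thus $\lesssim\varepsilon_B$. So each component of $z^\alpha-z^{\alpha_n}$ has $|\cdot|_B$-norm $\lesssim\varepsilon_B$. Integrate the gradient of $\log M_{\alpha_n}$ along the segment from $z^{\alpha_n}$ to $z^\alpha$. By (A.10) and submultiplicativity,

$$|\log M_{\alpha_n}(z^\alpha)-\log M_{\alpha_n}(z^{\alpha_n})|_B\le L\varepsilon_B.$$

For the wide coordinates, apply (A.6) to $R_B$ and to the box obtained from it by replacing $R_J^{\alpha_n}$ with $R_J^\alpha$. The density varies by at most a factor 2 across the $\omega$-enlarged narrow sides. So for every $y_{J^c}$ in those sides,

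$$\int_{R_J^\alpha\triangle R_J^{\alpha_n}}\varphi_\theta\,dy_J\le L\varepsilon_B\int_{R_J^{\alpha_n}}\varphi_{\theta_o}\,dy_J.$$

Together with the derivative bounds on $\varphi$, this gives

$$|\partial^\beta(M_\alpha-M_{\alpha_n})|\le L\varepsilon_BM_{\alpha_n},\qquad|\beta|\le2m,$$

for $z$ in the enlarged sides. For large $L_3$, these sides contain $z^\alpha$, and $|M_\alpha/M_{\alpha_n}-1|\le1/2$ on them. Hence $\log(M_\alpha/M_{\alpha_n})$ and its derivatives up to order $2m$ are bounded by $L\varepsilon_B$. Another application of (A.10) proves (A.11).

*Step 5: conclusion.* Multiply (A.7) by (A.11) and sum over the blocks. This gives $|(P_n-Q)f|\le L\varepsilon/\sqrt n$.

The total variation distance between $P_\alpha$ and $Q$ is at most $\mathfrak h$, and copulas are Lipschitz. Assumption 3 therefore gives

$$|\theta-\theta_o|\lesssim\mathfrak h+L/\sqrt n.\tag{A.12}$$

By (A.5), $\sum|P_\alpha^\sharp-P_\alpha|\le4/n$. Using $\log t\le2(\sqrt t-1)$ and (A.5) again,

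$$Q\log(P_\alpha^\sharp/Q^\sharp)\le-\sum\Big(\sqrt{P_\alpha^\sharp}-\sqrt Q\Big)^2+\frac2n\le-\frac{\mathfrak h^2}2+\frac6n.$$

With (A.9), we obtain for every $\alpha\in\mathcal A_n$

$$P_n\log(P_\alpha^\sharp/Q^\sharp)\le-\mathfrak h^2/2+L(\mathfrak h/\sqrt n+1/n).$$

At a maximizer, $P_n\log(P_{\hat\alpha}/Q)\ge0$. The left side is then at least

$$P_n\log(P^\sharp_{\hat\alpha}/P_{\hat\alpha})-1/n\ge-2/n.$$

It follows that $\mathfrak h^2\le L/n$, and that $\sum_i\log(P_{\hat\alpha}^\sharp/P_{\hat\alpha})(Z_i)\le L$. Each term of this sum is at least $-1/n$, so each is at most $L$. Since $P_{\hat\alpha}^\sharp\ge\zeta n^{-3m}$, this proves the lower bound on $P_{\hat\alpha}\{Z_i\}$.

Finally, $F_{nj}\{x\}\ge1/n$, so each chi-square sum in the lemma is at most $\mathfrak h^2(2+\sqrt n\,\mathfrak h)^2\le L/n$. The bound on $\hat\theta$ follows from (A.12). □

By Cauchy–Schwarz, Lemma A.3 implies that on $\Omega_n$, for every function $f$,

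$$|(\hat F_j-F_{nj})f|\le Ln^{-1/2}(F_{nj}f^2)^{1/2}.\tag{A.13}$$

### A.3 The likelihood equation in a bounded direction

**Lemma A.4.** If $v\in\mathbf V$ and $\|v\|_\infty\le1$, then $|\operatorname{Rem}_n(\mathcal Iv)|\le L/n$ with high probability.

**Proof.** Put $\Delta_j=\hat F_j-F_j$. Expectations $E$ below integrate over an independent copy of $(Z,W)$, with $\hat\alpha$ held fixed. Conditional expectations given $Z=x$ are computed from (2).

We work on the intersection of $\Omega_n$ with the events of Lemma A.2 for $h_1,\dots,h_m$. By (A.13), for all intervals $I$ and $f\in\{1,h_j\}$,

$$|\Delta_j(f1_I)|\le L\big(\sqrt{F_j(I)/n}+1/n\big).\tag{A.14}$$

Put $\hat U_j=\hat F_jk_j$ and $\hat Y_j=\operatorname{logit}\hat U_j$, and define

$$d_j=\frac{\Delta_j(k_j-U_j)}{q(U_j)}=\frac{\hat U_j-U_j}{q(U_j)},\qquad e_j=\frac{\Delta_j[h_j(k_j-U_j)]}{q(U_j)}.$$

Both $k_j$ and $1-k_j$ are convex combinations of indicators of half-lines. So (A.4) and (A.14) give

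$$|d_j|+|e_j|\le L\big\{(nq(U_j))^{-1/2}+(nq(U_j))^{-1}\big\}.\tag{A.15}$$

By Lemma A.3, $\hat\theta$ is interior. Differentiating the log-likelihood along $(\hat\theta+ta,\ \{1+t(h_j-\hat F_jh_j)\}\hat F_j)$ gives

$$0=\sum_j(F_{nj}h_j-\Delta_jh_j)+P_n\hat S,\qquad\hat S(x)=\frac{\int\hat s\,c(\hat U;\hat\theta)\,dw}{\int c(\hat U;\hat\theta)\,dw}.\tag{A.16}$$

Here $\hat s$ is the differential of $l$ at $(\hat\theta,\hat U)$ in the direction $(a,\hat H)$, where

$$\hat H_j=\hat F_j[h_j(k_j-\hat U_j)]=H_j+q(U_j)(e_j-d_j\,\Delta_jh_j).\tag{A.17}$$

By (A.4), $|\hat s|\lesssim(1+|\hat Y|)^K$ and $|s_v|\lesssim(1+|Y|)^K$.

*Step 1: removing the tails.* Under $\hat\alpha$, the vector $\hat Y$ has logistic margins. Also $P_{\hat\alpha}\{Z_i\}\ge e^{-L}$. We can therefore fix $L_4\ge\log n$ such that

$$E_{\hat\alpha}\big[(1+|\hat Y|)^K1\{|\hat Y|>L_4\}\mid Z=Z_i\big]\le1/n\quad\text{for all }i.\tag{A.18}$$

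Put $\tau=L_5/n$ and $D=\{U\in[\tau,1-\tau]^m\}$. By Lemma A.3, (A.14) and (A.15), we can choose $L_5$ so large that the following hold.

- (a) Suppose $|\hat Y|\le L_4+1$. Replacing $\hat\theta$ by $\theta_o$, and $\hat U_j$ by $U_j$ wherever $U_j\in[\tau,1-\tau]$, changes $c(\hat U;\hat\theta)$ by at most a factor 2. On $D$ we have $|\hat Y|\le L_4+1$ and $|d_j|\le1/4$.
- (b) If $U_j\notin[\tau,1-\tau]$, then $\hat U_j\in\mathcal T=[0,1]\setminus[2\tau,1-2\tau]$.
- (c) If $F_j\{x\}\ge\tau$, then $\hat F_j\{x\}\ge F_j\{x\}/2$.

Since $P(D^c)\le2m\tau$, splitting at $|Y|=2\log n$ gives

$$\|1_{D^c}(1+|Y|)^K\|_p\le Ln^{-1/p},\qquad1\le p\le2r.\tag{A.19}$$

Regard $D$ as a fixed set of pairs $(x,w)$. Let $\pi(x)$ and $\hat\pi(x)$ be the conditional probabilities of $D^c$ given $Z=x$, under $\alpha_o$ and $\hat\alpha$ respectively. We claim that, w.h.p.,

$$P_n(\pi+\hat\pi)\le L/n.\tag{A.20}$$

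For $\pi$, this follows from (A.2). For $\hat\pi$, we construct a nonrandom envelope.

Call $x$ *bad* if $\pi(x)>1/2$, or if $[F_j(x_j-),F_j(x_j)]\subset\mathcal T$ for some $j$. The bad set has probability $\lesssim\tau$. Let $x$ be an observation that is not bad, and put $\bar c(x)=\int c(U;\theta_o)\,dw$. By (a), the denominator in (A.16) is at least $\bar c(x)/4$.

Split $D^c\cap\{|\hat Y|\le L_4\}$ according to the nonempty set $J=\{j:U_j\notin[\tau,1-\tau]\}$. For $j\in J$, the interval $[F_j(x_j-),F_j(x_j)]$ must contain $[\tau,2\tau]$ or $[1-2\tau,1-\tau]$. Hence $x_j$ belongs to a nonrandom set $\mathcal E_j$ of at most two atoms, each of mass at least $\tau$.

Change variables from $w_j$ to $\hat U_j$ for $j\in J$. By (a)–(c), the integral of $c(\hat U;\hat\theta)$ over the piece indexed by $J$ is at most

$$\nu_J(x)=2\prod_{j\in J}\frac{2\cdot1\{x_j\in\mathcal E_j\}}{F_j\{x_j\}}\int_{\mathcal T^J}\int c(u_J,U_{J^c};\theta_o)\,dw_{J^c}\,du_J.$$

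Because the copula has uniform margins,

$$P(\nu_J/\bar c)=\int\nu_J\prod_jdF_j\lesssim\tau.$$

By (A.18), at every observation

$$\hat\pi\le\min\Big\{1,\ 1_{\rm bad}+4\sum_J\nu_J/\bar c+1/n\Big\}.$$

The right side is a nonrandom function with mean at most $L/n$. So (A.2) proves (A.20).

*Step 2: expansion on $D$.* Put $\delta=\sum_j(nq(U_j))^{-1/2}$. Then $\delta\lesssim1$ on $D$, and $E[1_D\delta^2]\le L/n$. Let $\hat\xi=(\hat\theta-\theta_o,\hat U-U)$. On $D$, Taylor's formula with (A.15) and (A.17) gives

$$\Lambda:=\log\frac{c(\hat U;\hat\theta)}{c(U;\theta_o)}=l'[\hat\xi]+O(L\delta^2),$$

$$\hat s=s_v+l''[\xi_v,\hat\xi]+\sum_j\lambda_je_j+O(L\delta^2).$$

The first-order terms are $O(L\delta)$, and $|\Lambda|\le\log2$.

Write $E_D=E[\,\cdot\mid Z=x,D]$. Put

$$\bar s=E_Ds_v,\qquad\hat S_D=E_D[e^\Lambda\hat s]/E_D[e^\Lambda],$$

and set both to zero if $\pi(x)=1$. Both are bounded by $L$. Expanding $\hat S_D-\bar s=E_D[e^\Lambda(\hat s-\bar s)]/E_D[e^\Lambda]$ yields

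$$(1-\pi)\hat S_D=E[1_Ds_v\mid Z=x]+N_1(x)+N_2(x)+O\big(L\,E[1_D\delta^2\mid Z=x]\big),$$

where

$$N_1(x)=E\big[1_D\{l''[\xi_v,\hat\xi]+l'[\hat\xi](s_v-\bar s)\}\mid Z=x\big],\qquad N_2(x)=\sum_jE[1_D\lambda_je_j\mid Z=x].$$

By (A.18), $|\hat S-(1-\pi)\hat S_D|\le L(\pi+\hat\pi+1/n)$ at the observations. Combining this with (A.2), (A.19) and (A.20), we obtain w.h.p.

$$P_n\hat S=P_nE[s_v\mid Z]+P_n(N_1+N_2)+O(L/n).\tag{A.21}$$

*Step 3: replacing $P_n$ by $P$ in the linear terms.* By Fubini's theorem, each of $N_1$ and $N_2$ has the form

$$\Gamma_0(x)'(\hat\theta-\theta_o)+\sum_j\int\Gamma_j(x,t)\,d\Delta_j(t).$$

The kernels are nonrandom, with $|\Gamma_0|\le L$ and

$$|\Gamma_j(x,t)|\le L\,E\Big[1_D\Big\{\frac{k_j(t)}{U_j}+\frac{1-k_j(t)}{1-U_j}\Big\}\,\Big|\,Z=x\Big].$$

By (A.1) and Lemma A.3, the $\Gamma_0$ terms contribute $O(L/n)$ to $(P_n-P)(N_1+N_2)$, w.h.p.

Fix $j$. Since $k_j$ is nonincreasing, $U_j\ge k_j(t)F_j(t)$ and $1-U_j\ge(1-k_j(t))(1-F_j(t-))$. Put

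$$\varpi(t)=\min\Big\{n,\ \frac1{F_j(t)}+\frac1{1-F_j(t-)}\Big\}.$$

Then

$$|\Gamma_j(x,t)|\le L\varpi(t),\qquad P|\Gamma_j(\cdot,t)|\le L,\qquad F_j\varpi\le L.$$

Applying (A.2) to $\varpi/n$ shows that $F_{nj}\varpi\le L$ w.h.p.

For $S\subset\{1,\dots,n\}$, let

$$\Xi_S(t)=\sum_{i\in S}\{\Gamma_j(Z_i,t)-P\Gamma_j(\cdot,t)\},$$

and let $\Xi$ be the full sum. We must show that $|\Delta_j\Xi|\le L$ w.h.p. By (A.1),

$$\|\Xi_S(t)\|_r\le L\sqrt{n\varpi(t)}.$$

Condition on $Z_i$ and bound the $i$th summand separately. This shows that $\Xi(X_{ji})/\sqrt{n\varpi(X_{ji})}$ has $L^r$ norm at most $L$. The same holds for the maximum over $i$ of its absolute value, since $n^{1/r}\le2$. Hence $F_{nj}\Xi^2\le Ln$ w.h.p., and (A.13) gives $|(\hat F_j-F_{nj})\Xi|\le L$.

Next, $n(F_{nj}-F_j)\Xi$ is a double sum over pairs of observations. Its diagonal is at most $L\sum_i\varpi(X_{ji})\le Ln$ in absolute value. Its off-diagonal part is four times the average, over all subsets $S$, of

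$$\sum_{i\notin S}\{\Xi_S(X_{ji})-F_j\Xi_S\}.$$

Condition on the observations in $S$, and use (A.1) and Minkowski's inequality. The $L^r$ norm of the last sum is

$$\lesssim r\Big\{\sqrt n\Big(\int\|\Xi_S(t)\|_r^2\,dF_j(t)\Big)^{1/2}+\sup_t\|\Xi_S(t)\|_r\Big\}\le Ln.$$

We conclude that $|(P_n-P)(N_1+N_2)|\le L/n$ w.h.p.

The function $\tilde e_j=e_j1\{\tau\le U_j\le1-\tau\}$ depends only on $(X_j,W_j)$ and is bounded by $L$. By Lemma A.1(b) and (A.19),

$$PN_2=-\sum_jE[1_{D^c}\lambda_j\tilde e_j]=O(L/n).$$

So (A.16) and (A.21) give, w.h.p.,

$$P_nAv=\sum_j\Delta_jh_j-PN_1+O(L/n).\tag{A.22}$$

*Step 4: identifying the functional.* By the kernel representation of $N_1$,

$$\sum_j\Delta_jh_j-PN_1=\rho_{\gamma^D}(\hat\alpha)-\rho_{\gamma^D}(\alpha_o)$$

for a nonrandom $\gamma^D\in\mathbf V$. For bounded $\tilde v\in\mathbf V$, it satisfies

$$\langle\gamma^D,\tilde v\rangle=\sum_jF_j(h_j\tilde h_j)-E\big[1_D\{l''[\xi_v,\xi_{\tilde v}]+s_{\tilde v}(s_v-\bar s)\}\big].$$

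Put $\chi=1_{D^c}(s_v-\bar s)$, and note that $E[\chi\mid Z]=E[s_v\mid Z]-\bar s$. Subtracting (A.3) gives

$$\langle\gamma^D-\mathcal Iv,\tilde v\rangle=E\big[1_{D^c}l''[\xi_v,\xi_{\tilde v}]\big]+E\big[s_{\tilde v}(\chi-E[\chi\mid Z])\big].$$

Moreover,

$$|l''[\xi_v,\xi_{\tilde v}]|\lesssim(1+|Y|)^K\Big(|\tilde a|+\sum_j|\tilde H_j|/q(U_j)\Big).$$

Apply Hölder's inequality, using (A.19) at exponent $p$ and Lemma A.1(c) at the conjugate exponent. By duality,

$$\|\gamma^D-\mathcal Iv\|_p\le Ln^{-1/p},\qquad2\le p\le2r.$$

Let $f$ be the $j$th function of $\gamma^D-\mathcal Iv$. Applying (A.2) to $f$ and $f^2$ gives $|F_{nj}f|+F_{nj}f^2\le L/n$ w.h.p. Then (A.13) gives $|\Delta_jf|\le L/n$. The Euclidean component contributes $O(L/n)$ by Lemma A.3. We may therefore replace $\gamma^D$ by $\mathcal Iv$ in (A.22), which proves the lemma. □

### A.4 Proofs of the main results

**Proof of Theorem 1(i).** Lemma A.4 is the case $p=\infty$. For any $v\in\mathbf V$, Lemma A.3, (A.13) and the boundedness of $A$ give

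$$E[1_{\Omega_n}\operatorname{Rem}_n(\mathcal Iv)^2]\le L\|v\|_2^2/n.\tag{A.23}$$

Let $p<\infty$. We may assume $\|v^*\|_p=1$. Put $M=tn^{1/p}$. Form $v^\flat$ from $v^*$ by replacing each $h_j^*$ with $h_j^*1\{|h_j^*|\le M\}$ and centering. Then

$$\|v^\flat\|_\infty\le2M,\qquad\|v^*-v^\flat\|_2^2\le M^{2-p}=M^2t^{-p}/n.$$

The remainder is linear in $v^*$. By Lemma A.4, the part due to $v^\flat$ is at most $LM/n$ w.h.p. By (A.23) and Chebyshev's inequality, the probability that $\Omega_n$ holds and the other part exceeds $LM/n$ is at most $t^{-p}$. No constant depends on $p$ or $t$. □

**Proof of Theorem 1(ii).** Let $\beta_p=n^{1/p-1/2}\|v^*\|_p/\|\gamma\|_2$. We may assume $\beta_p<1$. Note that $\sigma\asymp\|\gamma\|_2\asymp\|v^*\|_2$ and $\beta_p\gtrsim n^{-1/2}$.

Put $s=\min\{p,3\}$. By the Berry–Esseen inequality for $s$ moments (Katz, 1963) and Lemma A.1(c), the Kolmogorov distance for $\sqrt nP_n\psi/\sigma$ is

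$$\lesssim n^{1-s/2}\|\psi\|_s^s/\sigma^s\lesssim\beta_s^s\lesssim\beta_p.$$

For $p>3$, the last step uses Hölder's inequality, which gives $\beta_3^3\lesssim\beta_p^{p/(p-2)}$.

By (i), the remainder adds at most a constant times $tL\beta_p+t^{-p}+n^{-2}$. Take $t=\beta_p^{-1/(p+1)}$, or $t=2$ if $p=\infty$. □

**Proof of Theorem 1(iv) and Remark 2.** Form $\gamma^\flat$ by truncating each $g_j$ at $n^{\delta_0/2}$ and centering. The moment condition gives $L_n\|\gamma-\gamma^\flat\|_2\to0$. Apply (i) and (iii) to $\gamma^\flat$ with $p=p_0$, and to $\gamma-\gamma^\flat$ with $p=2$. This gives $\sqrt n\operatorname{Rem}_n(\gamma)\to0$ in probability.

Along the paths of Lemma A.1, the derivative of $\rho_\gamma$ is $\langle\gamma,v\rangle=E[\psi Av]$. The function $\psi$ lies in the closure of their scores, so it is the efficient influence function. An estimator that is asymptotically linear in this function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

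For Remark 2, truncate at $\log n$ instead. The estimation error is

$$P_nA\mathcal I^{-1}\gamma^\flat+\operatorname{Rem}_n(\gamma^\flat)+\sum_jF_{nj}(g_j-g_j^\flat).$$

Since $\|\gamma-\gamma^\flat\|_2\to0$, this equals $P_n\psi+o_P(n^{-1/2})$. □

**Proof of Proposition 1.** Apply Theorem 1 with $p=p_0$, and with $p=\infty$ under (4). In the Gaussian case with continuous margins, Proposition 2.8 of Segers et al. (2014) shows that each $h_j^*(X_j)$ is a multiple of $1-\Phi^{-1}(U_j)^2$. Hence $\|v^*\|_p\lesssim p\|v^*\|_2$. Take $p=r$ in Theorem 1(ii). □

**Proof of Proposition 2.** Suppose the only nonzero entry of $\gamma$ is $g_j$. By Lemma A.1(b), $\psi$ is then the projection of $g_j(X_j)$ onto the range of $A$. So $\sigma_{j,x}^2\le q_{j,x}$. The rest of (i) follows from Theorem 1, because $\|\gamma_{j,x}\|_2^2=q_{j,x}$ and $\|\gamma_{j,x}\|_p\le q_{j,x}^{1/p}$.

For (ii), Theorem 1 gives joint convergence and efficiency of the finite-dimensional projections. Empirical distribution processes are asymptotically tight. It remains to prove tightness of $\mathbb D_n(x)=\sqrt n(\hat F_j-F_{nj})(x)$.

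Let $\eta_x$ be the influence function of $\gamma_{j,x}$ minus $\{1(X_j\le x)-F_j(x)\}$. Then

$$\mathbb D_n(x)=\sqrt nP_n\eta_x+\sqrt n\operatorname{Rem}_n(\gamma_{j,x}).$$

For $x<x'$, the direction $v=\gamma_{j,x'}-\gamma_{j,x}$ has

$$H_j=\int_{F_j(x)}^{F_j(x')}(1\{t<U_j\}-U_j)\,dt.$$

The projection property and Minkowski's inequality give

$$\|\eta_{x'}-\eta_x\|_2\le\|s_v\|_2\lesssim\|H_j/q(U_j)\|_2\le\int_{F_j(x)}^{F_j(x')}q(t)^{-1/2}\,dt.$$

The last expression is a semimetric with covering numbers $O(1/\epsilon)$. By chaining with second moments (van der Vaart and Wellner, 1996, Theorem 2.2.4), $\sqrt nP_n\eta_x$ is equicontinuous in probability for this semimetric, uniformly over $n$ and over finite grids.

Take the grid consisting of $-\infty$ and the quantiles $F_j^{-1}(i/N)$, $0<i<N$, where $N=\lceil n^{\delta_0/2}\rceil$. By Theorem 1(i), with $p=p_0$ and $t=N$, and a union bound, the scaled remainders vanish uniformly on the grid in probability.

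Every $x$ has a grid point $x'\le x$ with $F_j(x)-F_j(x')\le1/N$. On $\Omega_n$, (A.13) gives $|\mathbb D_n(x)-\mathbb D_n(x')|\le LN^{-1/2}\to0$. This proves tightness.

Tightness and coordinatewise efficiency imply efficiency in the product space, and Hadamard differentiable maps preserve efficiency (van der Vaart, 1998, Section 25.7). □

**Proof of Proposition 3.** We list the changes to the proof of Theorem 1.

Lemma A.1 applies to the restricted directions as it stands. In the proof of part (iii), let $\Pi$ also average within classes, and test against directions that are common to one class.

In Lemma A.3 and (A.13), replace $F_{nj}$ by its class average $\bar F_{nj}$. This measure has at most $mn$ atoms, each of mass at least $1/(mn)$. It satisfies the same bounds on intervals, so only constants change. The terms subtracted in the definition of $f$ use the same function for every coordinate of a class. Their sum has the same mean under $P_n$ and $Q$, so (A.9) remains true.

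In Lemma A.4, the path respects the restrictions, so (A.16) holds. Decompose $\Delta_j$ as $\hat F_j-\bar F_{nj}$ plus the class average of the $F_{nk}-F_j$. The kernel bounds in Step 3 hold for all $(x,t)$, so they apply with $X_{ki}$ in place of $X_{ji}$. In Step 4, replace $\gamma^D$ by its class average, which defines the same functional on the restricted model. The rest of the proof is unchanged. □

## Appendix B. Verification of the Assumptions for Common Copulas

**Proof of Proposition 4.** Let $\mathcal S$ be the class of smooth functions of $(\theta,y)$ whose derivatives of every order are polynomially bounded in $y$, uniformly in $\theta$. Let $\mathcal S_b$ be the subclass with bounded $y$-gradient. If $\lambda\in\mathcal S_b$, both required bounds hold.

The class $\exp(\mathcal S_b)$ is closed under products, under powers depending smoothly on $\theta$, and under multiplication by smooth positive functions of $\theta$. It is also closed under sums, because $\log(1+e^t)$ has bounded derivatives of all positive orders.

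This class contains $u_j$. It also contains $x_j=-\log u_j=\log(1+e^{-y_j})$. Indeed, for $y_j\ge0$, the product $e^{y_j}x_j$ is a smooth positive function of $e^{-y_j}\in[0,1]$. For $y_j\le0$, we have $x_j\ge\log2$, and its derivatives are bounded.

*Smooth positive densities.* The inclusion $\lambda\in\mathcal S_b$ and condition (4) follow from the chain rule and compactness.

*Clayton.* Up to a smooth positive function of $\theta$, the density is

$$(S-m+1)^{-m-1/\theta}\prod_ju_j^{-\theta-1},\qquad S=\sum_ju_j^{-\theta}\ge m.$$

Here $\log S\in\mathcal S_b$, and $\log(e^t-m+1)$ has bounded derivatives of positive order on $t\ge\log m$. Hence $\lambda\in\mathcal S_b$.

*Gumbel.* Put $t=\sum_jx_j^\theta$ and $s=t^{1/\theta}$. The density is

$$e^{-s}\,t^{-m}\Big(\sum_{k=1}^ma_{mk}s^k\Big)\prod_j\frac{\theta x_j^{\theta-1}}{u_j},$$

where $a_{11}=1/\theta$ and $a_{m+1,k}=(m-k/\theta)a_{mk}+a_{m,k-1}/\theta$. These coefficients are positive for $\theta>1$. So all factors other than $e^{-s}$ belong to $\exp(\mathcal S_b)$. Also $s\in\exp(\mathcal S_b)$, $s\le\sum_jx_j$ and $0\le\partial s/\partial x_j\le1$. These facts give $s\in\mathcal S_b$, and hence $\lambda\in\mathcal S_b$.

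*Student.* Write the Student quantile of $u_j$ as $z_j=\sinh w_j$. Let $\Sigma$ be the correlation matrix. The log density is a linear combination, with smooth coefficients, of

$$1,\qquad\log(1+z'\Sigma^{-1}z/\nu),\qquad\log(1+z_j^2/\nu).$$

These functions have bounded derivatives of positive order in $(\theta,w)$. For the middle one, every derivative of $1+z'\Sigma^{-1}z/\nu$ is bounded by a multiple of $\sum_j\cosh^2w_j$, and hence by a multiple of $1+z'\Sigma^{-1}z/\nu$ itself. The last is the one-dimensional case.

For $w\ge0$, the density of $w_j$ is $e^{-\nu w}$ times a smooth positive function of $(\nu,e^{-2w})$, with $e^{-2w}\in[0,1]$. By integration, its survival function has the same form. By symmetry, $y_j$ is therefore a function of $(\nu,w_j)$ with polynomially bounded derivatives, and $\partial y_j/\partial w_j$ is bounded above and away from zero. The inverse function belongs to $\mathcal S_b$, and so does $\lambda$.

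*Gaussian.* Put $z_j=\Phi^{-1}(u_j)$, and let $\mathfrak r$ be the standard normal hazard rate. Then

$$dy_j/dz_j=\mathfrak r(z_j)+\mathfrak r(-z_j)\asymp1+|z_j|,\qquad\mathfrak r'(z)=\mathfrak r(z)\{\mathfrak r(z)-z\}.$$

It follows that $z_j\in\mathcal S$ and $dz_j/dy_j=O(1/(1+|z_j|))$. Since $\lambda$ is quadratic in $z$, we have $\lambda\in\mathcal S$ and $\lambda_j=O(|z|/(1+|z_j|))$. Given $z_j$, the vector $z$ is Gaussian with mean linear in $z_j$ and bounded covariance. This gives Assumption 2.

*Mixtures.* The class $\exp(\mathcal S)$ is closed under sums, which gives the derivative bounds. The function $\lambda_j$ of a mixture is the posterior-weighted average of those of its components. Every component has uniform margins. Jensen's inequality therefore bounds the conditional fourth moment by the weighted average of the component bounds. □
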